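# A Sharp Fisher-Information Threshold for the Stochastic Multiple-Leader Stackelberg Model with Many Linear Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ leaders and $N$ followers that compete in quantities on $n$ markets with linear demand and an additive random shock. Leaders commit before the shock, and followers react after it. Costs are convex and may link the markets, and no shape is imposed on the followers' reaction. We measure the concentration of the leaders' supplies against the Fisher information of the shock. If this index stays below an explicit constant that is independent of $M$ and $n$, there is exactly one equilibrium. With a fixed margin below the constant, polynomially many samples and convex programs suffice to approximate it. When the numbers of markets and leaders are unrestricted, the constant is sharp for independent shocks with any common law of finite variance. Above it there can be exponentially many equilibria, and finding an approximate one is PPAD-hard. For uniform or truncated normal shocks, these failures occur however small the leaders are.

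*Subject classifications:* games: noncooperative, Stackelberg; programming: stochastic, equilibrium constraints; computational complexity.

## 1. Introduction

Suppose that $M$ firms (leaders) must fix their supplies to several markets while demand is known only in distribution. Another $N$ firms (followers) observe these supplies and the realized demand, and then compete as Cournot firms. Each leader anticipates the followers but takes the other leaders' supplies as given. For a single market, DeMiguel and Xu (2009) call the outcome a *stochastic multiple-leader Stackelberg-Nash-Cournot* (SMS) equilibrium. Their model combines those of Sherali (1984) and De Wolf and Smeers (1997).

Deterministic games with several leaders can have no equilibrium (Pang and Fukushima 2005) or a continuum of them (Ehrenmann 2004). DeMiguel and Xu observed that random demand smooths the kinks in the followers' reaction, and they used this to prove uniqueness. Their existence and uniqueness theorems, however, assume that the aggregate reaction is convex, which fails already for one follower with constant marginal cost and a capacity limit. Later work on general hierarchical games typically assumes monotonicity or a potential function (Kulkarni and Shanbhag 2015, Cui and Shanbhag 2021, Xiao 2026). We ask whether uncertainty can replace such assumptions, how much of it is needed, and how it should be measured.

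We answer these questions for linear demand with additive shocks and convex costs. Let $\mathcal I$ be the Fisher information matrix of the shock and $x_i$ the supply vector of leader $i$. Let $\mu\ge0$ be a lower bound on the curvature of the leaders' costs, relative to the slope of demand. Define

$$\kappa(x):=\lambda_{\max}\big[(x_i^T\mathcal I\,x_k)_{i,k=1}^M\big],\qquad \kappa^*:=\frac{4\,(1+(N+1)\mu)}{(\sqrt{N+1}-1)^2}.\tag{1}$$

In one market with a normal shock, $\kappa(x)$ is the leaders' Herfindahl index times the squared ratio of their total supply to the standard deviation of the shock. If shocks are independent and each leader serves one market, $\kappa(x)$ is the largest of the single-market values. Thus the index does not accumulate across markets.

We make three contributions. First, if the Fisher information is finite and $\kappa<\kappa^*$ on the leaders' compact convex feasible sets, there is exactly one SMS equilibrium, whatever the followers' convex costs (Theorem 4.2).

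Second, under the same conditions we compute the equilibrium from demand samples and follower equilibria, without solving any problem with complementarity constraints (Theorem 5.1).

Our third and main contribution is that $\kappa^*$ is exact (Theorem 6.1). Take markets with unit slopes and independent shocks having *any* common law of finite variance. If the leaders may exceed the threshold by any fixed amount, then some instances with many markets have exponentially many equilibria, and approximating an equilibrium is PPAD-hard. The law of the shock therefore affects the threshold only through its Fisher information. A uniform shock, whose Fisher information is infinite, gives no guarantee however large its variance.

Several earlier ideas are related to ours. Grandmont (1993) obtained a unique Cournot equilibrium from a sufficiently flat distribution of consumers. Lagerlöf (2006) and Leonardos and Melolidakis (2019) obtained uniqueness from conditions on the law of the demand intercept. These models have one market and no followers. Sharp transitions to PPAD-hardness are known for performative prediction (Anagnostides et al. 2026) and for deterministic network Cournot games with polynomial demand (Hajiaghayi and Mahdavi 2026). Our reduction shares with the latter paper the use of small perturbations of a baseline and of chains of amplifiers. Our amplifier is different, since it is built from the followers' technology and the shock. It passes many independent shocks through an approximation of their score function, a device that also gives Fisher-information thresholds for spiked random matrices (Perry et al. 2018).

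Section 2 describes the model, and §3 differentiates the leaders' profits. Section 4 treats existence and uniqueness, §5 computation, and §6 sharpness. Section 7 revisits the telecommunication example of DeMiguel and Xu, and §8 concludes.

## 2. The Model and Preliminary Results

### 2.1. The Model

If the total supply is $q\in\mathbb R^n$, the price vector is $p=B(\xi-q)$. Here $B$ is symmetric positive definite, and the random vector $\xi$ satisfies $\mathbb E|\xi|^2<\infty$.

Leader $i$ chooses $x_i\in K_i$ at cost $C_i(x_i)$. We write $X=\sum_ix_i$ and $K=\prod_iK_i$. After observing $X$ and $\xi$, the $N\ge1$ followers choose $y_1,\dots,y_N$ simultaneously, and follower $j$ earns $y_j^Tp-c_j(y_j)$. By Proposition 2.5 below, their equilibrium price is a function $P(\xi-X)$. The expected profit of leader $i$ is

$$\phi_i(x)=x_i^T\bar P(X)-C_i(x_i),\qquad \bar P(X):=\mathbb E\,P(\xi-X).$$

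**Definition 2.1.** A profile $x\in K$ is an *$\varepsilon$-equilibrium* if no leader can raise $\phi_i$ by more than $\varepsilon$ by changing $x_i$ within $K_i$. An *SMS equilibrium* is a $0$-equilibrium.

We also regard a profile as an $n\times M$ matrix, with Frobenius norm $\|x\|$ and spectral norm $\|x\|_{\rm op}$. We write $\operatorname{prox}_c(p)$ for the minimizer of $c(y)+|y-p|^2/2$, and $f^*$ for the convex conjugate of a function $f$. Throughout, $m:=1/(N+1)$, so that

$$\kappa^*=4(m+\mu)/(1-\sqrt m)^2 .$$

### 2.2. Assumptions and the Follower Equilibrium

**Assumption 2.2.** Each $c_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex, with domain in $\mathbb R^n_+$.

Infinite values represent capacities and other convex constraints.

**Assumption 2.3.** Each $K_i\subset\mathbb R^n_+$ is nonempty, compact, and convex. The cost $C_i$ is Lipschitz on $K_i$, and $C_i^0(x_i):=C_i(x_i)-\frac\mu2x_i^TBx_i$ is convex there, where $\mu\ge0$.

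We set $C_i^0=+\infty$ outside $K_i$.

**Assumption 2.4.** The shock has a weakly differentiable density $\rho$ on $\mathbb R^n$, and its score $s=\nabla\rho(\xi)/\rho(\xi)$ satisfies $\mathbb E|s|^2<\infty$.

The Fisher information matrix is $\mathcal I=\mathbb E[ss^T]$. For a normal shock it is the inverse of the covariance matrix. Assumption 2.4 implies that $\nabla\rho$ is integrable and that $\mathbb Es=0$.

Multiplying quantities and $\xi$ by $B^{1/2}$, and prices by $B^{-1/2}$, preserves profits, $\mu$, and $\kappa$, and turns $B$ into the identity $I$. Our positive results do not use the nonnegativity of supplies, so we take $B=I$ from now on.

**Proposition 2.5.**

(i) *Under Assumption 2.2, the followers have a unique equilibrium for each $z=\xi-X$. Its price is $P(z)=\nabla V(z)$, where $V$ is $m$-strongly convex and $\nabla V$ is $1$-Lipschitz.*

(ii) *Let $W$ be twice continuously differentiable, with $0\preceq\nabla^2W\preceq(1-m)I$ and $\nabla W\in[0,\Lambda]^n$ everywhere for some integer $\Lambda$. Then there is a cost $c$ satisfying Assumption 2.2, with domain in $[0,\Lambda]^n$, such that $N$ followers with this cost produce $P(z)=z-\nabla W(z)$.*

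(iii) *The map $\bar P$ in (ii) is a limit, uniformly on bounded sets, of the maps produced by convex piecewise linear costs on $[0,\Lambda]^n$ with rational coefficients.*

*Proof.* (i) Put $p=z-\sum_jy_j$. Follower $j$ acts optimally if and only if $p-y_j\in\partial c_j(y_j)$. This says that $y_j=\operatorname{prox}_{c_j}(p)=\nabla E_j(p)$, where $E_j=(c_j+|\cdot|^2/2)^*$ is convex with a $1$-Lipschitz gradient. Equilibria therefore correspond to solutions of

$$z=\nabla\Psi(p),\qquad\Psi:=\tfrac12|\cdot|^2+\textstyle\sum_jE_j.$$

The function $\Psi$ is $1$-strongly convex with an $(N+1)$-Lipschitz gradient. Take $V=\Psi^*$.

(ii) Put $\Psi=(|\cdot|^2/2-W)^*$ and $E=(\Psi-|\cdot|^2/2)/N$. Then $0\preceq\nabla^2E\preceq I$, so $c=E^*-|\cdot|^2/2$ is closed, proper, and convex. Its domain lies in the closure of the range of $\nabla E=(\nabla W\circ\nabla\Psi)/N$. The proof of (i) shows that $c$ produces the stated $P$.

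(iii) Enumerate the rational affine functions that lie below $c$ on the box. Let $c^k$ be the maximum of the first $k$ of them on the box, and $+\infty$ elsewhere. Then $c^k\uparrow c$, and compactness of the box gives $\Psi^k\to\Psi$ pointwise. Hence $\nabla\Psi^k\to\nabla\Psi$ (Rockafellar 1970, Theorem 25.7). By strong convexity,

$$|P^k(z)-P(z)|\le|\nabla\Psi^k(P(z))-z|\to0.$$

The maps $P^k$ are $1$-Lipschitz, so the claim follows from dominated convergence and equicontinuity. $\square$

## 3. Derivatives of the Leader Expected Profit

By Proposition 2.5, the Jacobian $J=DP$ exists almost everywhere, is symmetric, and satisfies $mI\preceq J\preceq I$. Put $H(X)=\mathbb E\,J(\xi-X)$. Since $J$ can jump, we cannot differentiate it under the expectation. We differentiate the density instead.

**Lemma 3.1.** *Under Assumptions 2.2 and 2.4, $\bar P$ is twice continuously differentiable and $D\bar P=-H$. For all $v,w\in\mathbb R^n$,*

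$$\partial_vH(X)=\mathbb E\big[(v^Ts)\,J(\xi-X)\big],\qquad(\partial_vH)\,w=(\partial_wH)\,v.\tag{2}$$

*Proof.* The Lipschitz map $P$ is almost surely differentiable at $\xi-X$, so dominated convergence gives $D\bar P=-H$. In the formula $H(X)=\int J(z)\rho(z+X)\,dz$, the matrix $J$ is bounded, and both $\rho$ and $\nabla\rho$ are integrable. Hence $H$ is continuously differentiable, with $\partial_vH=\int J(z)\,v^T\nabla\rho(z+X)\,dz$. Finally, $H$ is the Hessian of $X\mapsto\mathbb EV(\xi-X)$, whose third derivative is symmetric. $\square$

Define $F=(F_1,\dots,F_M)$ by

$$F_i(x)=-\bar P(X)+H(X)x_i+\mu x_i .$$

This is minus the gradient in $x_i$ of $x_i^T\bar P(X)-\mu|x_i|^2/2$. Therefore every SMS equilibrium satisfies

$$-F_i(x)\in\partial C_i^0(x_i),\qquad i=1,\dots,M.\tag{3}$$

For a perturbation $u=(u_1,\dots,u_M)$ with $U=\sum_iu_i$,

$$(DF(x)u)_i=HU+(H+\mu I)u_i+(\partial_UH)x_i.\tag{4}$$

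Only the last term can destroy monotonicity.

## 4. Existence and Uniqueness of Equilibrium

**Lemma 4.1.** *Under Assumptions 2.2 and 2.4, for all $x$ and $u$,*

$$\langle u,DF(x)u\rangle\ge(m+\mu)\big(1-\kappa(x)/\kappa^*\big)\|u\|^2 .$$

*If only $u_i$ is nonzero, $\kappa(x)$ may be replaced by $x_i^T\mathcal Ix_i$.*

*Proof.* Write $J=J(\xi-X)$ and $w=\sum_i(x_i^Ts)u_i$. By (2), (4), and $\mathbb Ew=0$,

$$\langle u,DFu\rangle=U^THU+\sum_iu_i^T(H+\mu I)u_i+\mathbb E\big[w^T(J-H)U\big].$$

We bound the two factors in the expectation. First,

$$\mathbb E|w|^2=\sum_{i,k}(x_i^T\mathcal Ix_k)\,u_i^Tu_k\le\kappa(x)\|u\|^2.$$

If only $u_i$ is nonzero, the sum equals $(x_i^T\mathcal Ix_i)|u_i|^2$.

Second, $(I-J)(J-mI)\succeq0$ gives $J^2\preceq(1+m)J-mI$. Thus

$$\mathbb E(J-H)^2\preceq(1+m)H-mI-H^2=(1-\sqrt m)^2H-(H-\sqrt m\,I)^2\preceq(1-\sqrt m)^2H .$$

Put $A=(U^THU)^{1/2}$. The Cauchy-Schwarz inequality and $H\succeq mI$ yield

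$$\langle u,DFu\rangle\ge A^2-(1-\sqrt m)\sqrt{\kappa(x)}\,A\|u\|+(m+\mu)\|u\|^2 .$$

Minimizing the right side over $A$ proves the lemma. $\square$

**Theorem 4.2.** *Let Assumptions 2.2–2.4 hold.*

(i) *If $x_i^T\mathcal Ix_i\le\kappa^*$ for every $i$ and every $x_i\in K_i$, an SMS equilibrium exists.*

(ii) *At most one SMS equilibrium satisfies $\kappa(x)<\kappa^*$.*

(iii) *If $\bar\kappa:=\max_{x\in K}\kappa(x)<\kappa^*$, there is exactly one SMS equilibrium.*

*Proof.* (i) By the last statement of Lemma 4.1, each $\phi_i$ is concave in $x_i$ on $K_i$. A game with compact convex strategy sets and continuous payoffs that are concave in each player's own strategy has an equilibrium (Rosen 1965, Theorem 1).

(ii) Let $x\ne x'$ be two such equilibria. The function $\sqrt{\kappa(x)}=\|\mathcal I^{1/2}x\|_{\rm op}$ is convex, so $\kappa<\kappa^*$ on the segment joining them. Lemma 4.1 then gives $\langle F(x)-F(x'),x-x'\rangle>0$. This contradicts (3) and the monotonicity of $\partial C_i^0$.

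(iii) Since $x_i^T\mathcal Ix_i\le\kappa(x)$, this follows from (i) and (ii). $\square$

The argument also allows a price-taking agent with a closed proper convex cost $c_0$, whose net supply the followers treat as fixed. An example is an operator who ships between markets subject to transmission limits. Such an agent adds $c_0^*$ to $\Psi$, so that $0\preceq J\preceq I$. For $\mu>0$, the theorem then holds with $m$ replaced by $0$ and $\kappa^*$ by $4\mu$.

## 5. Computing the Equilibrium

A sample average has a discrete law, so Lemma 4.1 does not apply to the sampled game. We therefore use stochastic approximation, a standard method for monotone problems (Jiang and Xu 2008).

Fix $x^0\in K$, a step size $t>0$, and an increment $h>0$. At iteration $k$, draw an independent sample $\xi^k$, put $z=\xi^k-X^k$, and set

$$\hat F_i=-P(z)+\frac{P(z)-P(z-hx_i^k)}h+\mu x_i^k,\qquad x_i^{k+1}=\operatorname{prox}_{tC_i^0}\big(x_i^k-t\hat F_i\big).$$

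An iteration needs $M$ proximal steps and $M+1$ values of $P$. Each value of $P$ is the minimizer of $\Psi(p)-z^Tp$, a smooth convex function with condition number at most $N+1$. The density $\rho$ is not used.

**Theorem 5.1.** *Assume the conditions of Theorem 4.2(iii), and let $x^*$ be the equilibrium. Put*

$$\sigma=(m+\mu)(1-\bar\kappa/\kappa^*),\qquad L=1+\mu+M(1+\sqrt{\bar\kappa}),\qquad R=\max_{x\in K}\|x\|.$$

*If $t\le\sigma/L^2$, then*

$$\mathbb E\|x^k-x^*\|^2\le4R^2\Big(1-\frac{t\sigma}2\Big)^k+\frac{\bar\kappa h^2R^2}{\sigma^2}+\frac{4t\,(M\operatorname{tr}\operatorname{Cov}\xi+R^2)}\sigma .$$

*Proof.* By Lemma 4.1, $F$ is $\sigma$-strongly monotone on $K$. By (2), $\|\partial_{x_i}H(X')\|_{\rm op}\le\sqrt{\bar\kappa}$ for every $X'$ and every $x_i\in K_i$. Together with (4), this shows that $F$ is $L$-Lipschitz on $K$. Hence $x\mapsto x-tF(x)$ has Lipschitz constant at most $q:=1-t\sigma/2$ on $K$. By (3), $x_i^*=\operatorname{prox}_{tC_i^0}(x_i^*-tF_i(x^*))$.

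Given $x^k$, the difference quotient in $\hat F_i$ has mean $\int_0^1H(X^k+\tau hx_i^k)x_i^k\,d\tau$. The bias of $\hat F$ is therefore at most $b:=h\sqrt{\bar\kappa}R/2$. Since $P$ is $1$-Lipschitz, the total variance of $\hat F$ is at most $\Gamma:=2M\operatorname{tr}\operatorname{Cov}\xi+2R^2$.

Put $\Delta_k=\|x^k-x^*\|$. Proximal maps are nonexpansive, so

$$\mathbb E[\Delta_{k+1}^2\mid x^k]\le(q\Delta_k+tb)^2+t^2\Gamma\le q\Delta_k^2+\frac{t^2b^2}{1-q}+t^2\Gamma .$$

Iterating from $\Delta_0\le2R$ gives the result. $\square$

With $h$ of order $\varepsilon$ and $t$ of order $\varepsilon^2$, the mean square error is at most $\varepsilon^2$ after $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. The implied constant is polynomial in $M$, $R$, $\mu$, $\operatorname{tr}\operatorname{Cov}\xi$, and $1/\sigma$. Because profits are Lipschitz on $K$, this also bounds the expected gain from a deviation.

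## 6. Sharpness of the Threshold

Let $\nu$ be a law on $\mathbb R$ with finite variance. Its Fisher information $\mathcal I(\nu)$ is $\int(\rho')^2/\rho$ if $\nu$ has an absolutely continuous density $\rho$, and $+\infty$ otherwise. In all cases (Huber 1981, §4.4),

$$\mathcal I(\nu)=\sup\Big\{\Big(\int\psi'\,d\nu\Big)^2\Big/\int\psi^2\,d\nu\ :\ \psi\in C_c^1(\mathbb R),\ \int\psi^2d\nu>0\Big\}.\tag{5}$$

By mollification, it is enough to take $\psi\in C_c^\infty(\mathbb R)$.

A *$\nu$-instance* is a game that satisfies Assumptions 2.2 and 2.3, has $B=I$, and has independent shocks with law $\nu$. Its *scale* is $\max_{x\in K}\|x\|_{\rm op}$. Put

$$r^*=\sqrt{\kappa^*/\mathcal I(\nu)},$$

with $r^*=0$ if $\mathcal I(\nu)=\infty$. Theorems 4.2(iii) and 5.1 apply to every $\nu$-instance of scale less than $r^*$.

**Theorem 6.1.** *Fix $\nu$, $N\ge1$, a rational $\mu\ge0$, and $\bar r>r^*$.*

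(i) *For every $k$ there is a $\nu$-instance of scale at most $\bar r$, with $O(k)$ markets and leaders, that has at least $2^k$ SMS equilibria. Each leader's profit in this instance is strictly concave in its own decision.*

(ii) *There is an $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of a $\nu$-instance of scale at most $\bar r$ is PPAD-hard. This holds for instances that are guaranteed to have an $\varepsilon/2$-equilibrium and have the following rational data: the followers share one convex piecewise linear cost, each $K_i$ is a segment, and each $C_i^0$ is linear.*

The constants depend on $\nu$, $N$, $\mu$, and $\bar r$. Uniform and truncated normal densities have jumps, so for them the theorem applies to every $\bar r>0$.

For the proof, fix $r\in(r^*,\bar r)$. By (5) and rescaling, there is a $\psi\in C_c^\infty(\mathbb R)$ with

$$\int\psi^2\,d\nu<1,\qquad\gamma:=\frac r{\sqrt{\kappa^*}}\int\psi'\,d\nu>1 .\tag{6}$$

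We construct a group of markets that amplifies a signal by the factor $\gamma$, and then connect copies of it.

### 6.1. A Follower Technology

A *region* consists of a hub market $0$ and spoke markets $1,\dots,d$. Let $\xi_0,\dots,\xi_d$ be their shocks. At the baseline, the leaders supply $r$ to each spoke and nothing to the hub, so the followers face $Z=(\xi_0,\xi_1-r,\dots,\xi_d-r)$.

**Lemma 6.2.** *For all large $d$ there is a smooth function $W$ on $\mathbb R^{d+1}$ that satisfies the conditions of Proposition 2.5(ii), is symmetric in the spokes, and has bounded derivatives of every positive order. It can be chosen so that, with $V=|\cdot|^2/2-W$, the quantities $H_{kl}=\mathbb E\,\partial_k\partial_lV(Z)$ and $\Theta_{jkl}=\mathbb E\,\partial_j\partial_k\partial_lV(Z)$ satisfy, as $d\to\infty$,*

$$H_{00}\to\sqrt m,\qquad H_{11}-H_{12}\to m,\qquad\max_{j,k,l\ge1}|\Theta_{jkl}|\to0,$$

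$$\sqrt d\,(\Theta_{011}-\Theta_{012})\to m^{1/4}(1-\sqrt m)\int\psi'\,d\nu .$$

*Proof.* Use the coordinates $t_0=z_0$ and $t_k=z_k+r$ for $k\ge1$, in which $Z$ becomes $\xi$. Let $\bar\psi$ be the primitive of $\psi$ with $\int\bar\psi\,d\nu=0$; it is bounded. Put

$$S=d^{-1/2}\sum_{k=1}^d\bar\psi(t_k),\qquad Q=|\nabla S|^2=d^{-1}\sum_{k=1}^d\psi(t_k)^2 .$$

Define $\lambda_0,\lambda_1>0$ by $\lambda_0^2=(\sqrt m-m)/(1-m)$ and $\lambda_1^2=1-\lambda_0^2$. We want $V$ to behave like $\frac m2|t|^2+\frac{1-m}2(\lambda_0t_0+\lambda_1S)^2$. Cutoffs are needed to make the Hessian bounds hold everywhere.

*Step 1. Cutoffs.* Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. For $A>0$, define $G_A$ by $G_A''=\theta(\cdot/A)$ and $G_A(0)=G_A'(0)=0$. Then $G_A(t)=t^2/2$ on $[-A,A]$, and $|G_A'|\le2A$.

Choose $q_0$ with $\int\psi^2d\nu<q_0<1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,q_0]$, and zero on $[1,\infty)$. Set

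$$g=G_{d^{1/8}},\qquad\tau=G'_{d^{1/4}},\qquad\zeta=\chi(Q)\,\tau(S),\qquad f=g(\lambda_0t_0+\lambda_1\zeta).$$

*Step 2. Hessian bounds.* The following estimates are uniform in $t$:

- $|\nabla S|=O(1)$, and $|\nabla S|\le1$ wherever $\chi(Q)\ne0$.
- $\|\nabla^2S\|_{\rm op}$ and $|\nabla Q|$ are $O(d^{-1/2})$, and $\|\nabla^2Q\|_{\rm op}=O(d^{-1})$.
- $|\tau|\le2d^{1/4}$, $0\le\tau'\le1$, and $\tau''=O(d^{-1/4})$.

The product rule gives $|\nabla\zeta|\le1+O(d^{-1/4})$ and $\|\nabla^2\zeta\|_{\rm op}=O(d^{-1/4})$. With $w=(\lambda_0,\lambda_1\partial_1\zeta,\dots,\lambda_1\partial_d\zeta)$, we have

$$\nabla^2f=g''\,ww^T+\lambda_1g'\,\nabla^2\zeta .$$

Since $|g'|\le2d^{1/8}$, it follows that $-\epsilon_dI\preceq\nabla^2f\preceq(1+\epsilon_d)I$ for some positive $\epsilon_d=O(d^{-1/8})$.

For large $d$, row and column $k$ of $\nabla^2f$ vanish wherever $|t_k|>d$. For $k\ge1$ this holds because $\psi$ has compact support. For $k=0$ it holds because $g''=0$ there. Therefore

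$$-\epsilon_dD\preceq\nabla^2f\preceq(1+\epsilon_d)D,\qquad D:=\operatorname{diag}\big(G_d''(t_k)\big)\preceq I.$$

Consequently the function

$$W=\frac{1-m}{1+2\epsilon_d}\Big[(1+\epsilon_d)\sum_{k=0}^dG_d(t_k)-f\Big]$$

satisfies $0\preceq\nabla^2W\preceq(1-m)I$. All its derivatives of positive order are bounded. Adding a large multiple of $\sum_kt_k$ makes its gradient nonnegative.

*Step 3. Limits.* Every partial derivative of $\zeta$ of order one, two, or three is $O(d^{-1/2})$, uniformly in $t$. For $j,k,l\ge1$, it follows that $\partial_k\partial_lf$ and $\partial_j\partial_k\partial_lf$ are $O(d^{-3/8})$, and that $\sqrt d\,\partial_0\partial_k\partial_lf=O(1)$. Also $\mathbb EG_d''(\xi_k)\to1$ and $G_d'''=O(1/d)$. This proves the two limits that involve only spokes.

By Chebyshev's inequality, the event

$$\{Q<q_0,\ |S|<d^{1/8}/2,\ |t_0|<d^{1/8}/2\}$$

has probability tending to one at $t=\xi$. On this open set, $f=(\lambda_0t_0+\lambda_1S)^2/2$, so

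$$\partial_0^2f=\lambda_0^2,\qquad\sqrt d\,\partial_0\partial_1^2f=\lambda_0\lambda_1\psi'(t_1),\qquad\sqrt d\,\partial_0\partial_1\partial_2f=0.$$

The three left sides are uniformly bounded, so the complement of the event contributes $o(1)$ to their expectations. The remaining limits follow from $m+(1-m)\lambda_0^2=\sqrt m$ and $(1-m)\lambda_0\lambda_1=m^{1/4}(1-\sqrt m)$. $\square$

### 6.2. Connecting the Regions

A *wiring* on a finite set $\mathcal A$ is a pair $(T,\beta)$. The $\mathcal A\times\mathcal A$ matrix $T$ has zero diagonal, entries in $\{0,\pm\frac12,1\}$, and at most two nonzero entries in each row and column. The vector $\beta$ has entries in $\{0,\pm\frac14,-\frac12\}$. Define

$$\Phi(\bar\alpha)=2\gamma(T\bar\alpha+\beta)-\bar\alpha-T^TT\bar\alpha,\qquad\bar\alpha\in[-1,1]^{\mathcal A},$$

and put $\omega=m/(m+\mu)\in(0,1]$.

**Lemma 6.3.** *For each $\delta>0$ there are $d$ and $\eta>0$ with the following property. Every wiring yields a $\nu$-instance of scale at most $(r+\bar r)/2$, with one region and $d$ leaders $(a,1),\dots,(a,d)$ for each $a\in\mathcal A$. Leader $(a,k)$ chooses a point of a segment, parametrized by $\alpha_{ak}\in[-1,1]$. With $\bar\alpha_a=d^{-1}\sum_k\alpha_{ak}$, at every profile*

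$$\Big|\eta^{-2}\frac{\partial\phi_{ak}}{\partial\alpha_{ak}}-\Phi_a(\bar\alpha)+(1+\omega)(\alpha_{ak}-\bar\alpha_a)\Big|\le\delta,\qquad-3\le\eta^{-2}\frac{\partial^2\phi_{ak}}{\partial\alpha_{ak}^2}\le-\frac12 .\tag{7}$$

*Proof. Step 1. The instance.* Give each follower the sum over regions of the cost provided by Lemma 6.2 and Proposition 2.5(ii). Prices in a region then depend only on the shocks and supplies in that region.

Let $e_{ak}$ be the unit vector of market $k$ in region $a$, and let $\bar e_a=d^{-1}\sum_{k\ge1}e_{ak}$. Define

$$u_{ak}=\frac{e_{ak}-\bar e_a}{\sqrt{m+\mu}}+\frac1{m^{1/4}\sqrt d}\sum_{a'}T_{a'a}\,e_{a'0},\qquad x_{ak}=re_{ak}+\eta\,(\hat u_{ak}+\alpha_{ak}u_{ak}),$$

where $\hat u_{ak}$ is the entrywise absolute value of $u_{ak}$. Then $x_{ak}\ge0$. The leader's cost is $\frac\mu2|x_{ak}|^2+b_{ak}e_{ak}^Tx_{ak}$. Since $e_{ak}^Tu_{ak}\ne0$, we can choose $b_{ak}$ so that $\partial\phi_{ak}/\partial\alpha_{ak}=2\gamma\beta_a\eta^2$ at $\alpha=0$.

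Each leader serves at most three regions, and each region is served by at most $3d$ leaders. Hence all the $O(\eta)$ terms below have constants that depend on $d$ but not on the wiring. The matrix with columns $re_{ak}$ has spectral norm $r$, and the remainder has absolute row and column sums $O(\eta)$. So the scale is $r+O(\eta)$.

*Step 2. Expansion.* Put $U=\sum_{a,k}\alpha_{ak}u_{ak}$. Because $W$ is smooth with bounded derivatives, we may differentiate under the expectation, whether or not $\nu$ has a density. Formula (4) then holds, and at the baseline $\partial_UH=-\Theta[U,\cdot,\cdot]$. Integrating it from $0$ to $\alpha$ gives

$$\eta^{-2}\frac{\partial\phi_{ak}}{\partial\alpha_{ak}}=2\gamma\beta_a-u_{ak}^THU-\alpha_{ak}u_{ak}^T(H+\mu I)u_{ak}+r\,\Theta[e_{ak},u_{ak},U]+O(\eta).\tag{8}$$

Here $H$ and $\Theta$ act in each region as in Lemma 6.2. The component of $U$ in region $a$ is

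$$(m+\mu)^{-1/2}\sum_{l\ge1}(\alpha_{al}-\bar\alpha_a)e_{al}+m^{-1/4}\sqrt d\,(T\bar\alpha)_a\,e_{a0}.$$

By symmetry, every spoke vector whose entries sum to zero is an eigenvector of $H$, with eigenvalue $H_{11}-H_{12}$. Hence

$$u_{ak}^THU=\frac{H_{11}-H_{12}}{m+\mu}(\alpha_{ak}-\bar\alpha_a)+\frac{H_{00}}{\sqrt m}(T^TT\bar\alpha)_a,$$

$$u_{ak}^T(H+\mu I)u_{ak}=\frac{H_{11}-H_{12}+\mu}{m+\mu}+O(1/d).$$

Only region $a$ contributes to the cubic term. Using $T_{aa}=0$ and symmetry again,

$$\Theta[e_{ak},u_{ak},U]=\frac{(1-1/d)\sqrt d\,(\Theta_{011}-\Theta_{012})}{m^{1/4}\sqrt{m+\mu}}(T\bar\alpha)_a+\frac{\Theta[e_{a1},e_{a1}-\bar e_a,e_{a1}-e_{a2}]}{m+\mu}(\alpha_{ak}-\bar\alpha_a).$$

*Step 3. Choice of parameters.* Let $d\to\infty$. By Lemma 6.2 and (6), $r$ times the coefficient of $(T\bar\alpha)_a$ in the last display tends to $2\gamma$. The other numerator is at most $4\max_{j,k,l\ge1}|\Theta_{jkl}|$ in absolute value, so it tends to zero. Apart from its $O(\eta)$ term, the right side of (8) therefore tends to

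$$2\gamma(T\bar\alpha+\beta)_a-(T^TT\bar\alpha)_a-\alpha_{ak}-\omega(\alpha_{ak}-\bar\alpha_a)=\Phi_a(\bar\alpha)-(1+\omega)(\alpha_{ak}-\bar\alpha_a).$$

The convergence is uniform in $\alpha$ and in the wiring. Likewise,

$$\eta^{-2}\frac{\partial^2\phi_{ak}}{\partial\alpha_{ak}^2}=-u_{ak}^T(2H+\mu I)u_{ak}+r\,\Theta[e_{ak},u_{ak},u_{ak}]+O(\eta),$$

and the sum of the first two terms tends to $-(1+\omega)$. Choose $d$ large, and then $\eta$ small. $\square$

### 6.3. Multiplicity and Hardness

We reduce from PURE-CIRCUIT. An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to these rules:

- **NOT:** if the input is $0$ or $1$, the output is the opposite value.
- **NOR:** if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY:** at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

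Finding a solution is PPAD-hard, even if each node directly feeds at most two nodes (Deligkas et al. 2022, Corollary 2.3).

*Proof of Theorem 6.1.* Apply Lemma 6.3 with $\delta=\min\{1/4,(\gamma-1)/16\}$.

(i) Let $\beta=0$, and let $T$ be the direct sum of $k$ copies of $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For each pair of regions choose a sign, and let all its leaders play the endpoint $\pm1$ with that sign. Then $\Phi_a=\pm2(\gamma-1)$ with the same sign. By (7), each leader's profit is strictly concave and is maximized at its current endpoint. This gives $2^k$ equilibria.

(ii) *Step 1. Approximate equilibria.* Consider an $(\eta^2\delta^2/6)$-equilibrium of an instance from Lemma 6.3. Suppose that $\eta^{-2}\partial\phi_{ak}/\partial\alpha_{ak}>\delta$ and $\alpha_{ak}<1-\delta$. By (7), raising $\alpha_{ak}$ by $\delta/3$ would gain more than $\eta^2\delta^2/6$, which is impossible.

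Apply this observation to the leader of region $a$ with the smallest $\alpha_{ak}$, and its mirror image to the leader with the largest. By (7),

$$\Phi_a(\bar\alpha)>2\delta\ \Rightarrow\ \bar\alpha_a\ge1-\delta,\qquad\Phi_a(\bar\alpha)<-2\delta\ \Rightarrow\ \bar\alpha_a\le-1+\delta.\tag{9}$$

*Step 2. The wiring.* Put $\ell=1+\lceil1/\delta\rceil$. For each node $w$ of the circuit, create regions $w_1,\dots,w_\ell$, and set $T_{w_{j+1}w_j}=1$ for $j<\ell$. For each input $v$ of the gate with output $w$, set $T_{w_1v_\ell}=-\frac12$ if the gate is NOT or NOR, and $T_{w_1v_\ell}=\frac12$ if it is PURIFY.

Set $\beta_{w_1}=-\frac12$ for the output of a NOR gate. Set $\beta_{w_1}=\frac14$ for one output of a PURIFY gate and $\beta_{w_1}=-\frac14$ for the other. All remaining entries of $T$ and $\beta$ are zero.

Assign node $w$ the value $1$ if $\bar\alpha_{w_\ell}\ge1-\delta$, the value $0$ if $\bar\alpha_{w_\ell}\le-1+\delta$, and $\bot$ otherwise.

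*Step 3. Amplification.* Fix $w$. Put $\pi_j=\bar\alpha_{w_j}$, and call $\pi_0=(T\bar\alpha+\beta)_{w_1}$ the signal of $w$. For $1\le j<\ell$ we have $\Phi_{w_j}=2\gamma\pi_{j-1}-2\pi_j$, so (9) gives

$$\pi_j\ge\min\{1-\delta,\ \gamma\pi_{j-1}-\delta\}.$$

If $\pi_{j-1}\ge1/8$, then $\gamma\pi_{j-1}-\delta\ge\pi_{j-1}+\delta$. Hence $\pi_0\ge1/8$ implies $\pi_{\ell-1}\ge1-\delta$. Moreover $|(T^TT\bar\alpha)_{w_\ell}|\le1$, so in that case

$$\Phi_{w_\ell}\ge2\gamma(1-\delta)-2>2\delta,$$

and $w$ has value $1$. In the same way, a signal of at most $-1/8$ gives the value $0$.

*Step 4. The gates.* For a NOT gate with input $v$, the signal is $-\bar\alpha_{v_\ell}/2$. It is at least $3/8$ if $v$ has value $0$, and at most $-3/8$ if $v$ has value $1$.

For a NOR gate with inputs $v$ and $v'$, the signal is $-(\bar\alpha_{v_\ell}+\bar\alpha_{v'_\ell}+1)/2$. It is at least $1/4$ if both inputs have value $0$, and at most $-3/8$ if either has value $1$.

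For a PURIFY gate with input $v$, the two signals are $\bar\alpha_{v_\ell}/2\pm1/4$. One of them has absolute value at least $1/4$. If $v$ has value $0$ or $1$, both have the correct sign and absolute value at least $1/8$. Thus the assignment solves the circuit.

*Step 5. Rational data.* Put $\varepsilon=\eta^2\delta^2/12$. Using Proposition 2.5(iii), replace the regional follower cost by a rational piecewise linear one. Round the coefficients $b_{ak}$ and the endpoints of the segments, keeping the endpoints nonnegative and their zero entries zero. Make these approximations fine enough that the scale is at most $\bar r$ and each profit, as a function of $\alpha$, changes by at most $\varepsilon/4$.

The data and the profit of a leader depend only on a bounded neighborhood in the wiring, and only finitely many such neighborhoods are possible. The rational data therefore come from a fixed finite table, and the reduction takes polynomial time.

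An $\varepsilon$-equilibrium of the rational instance is a $2\varepsilon$-equilibrium of the original instance, so it solves the circuit. Finally, the original instance has an exact equilibrium by (7) and Rosen's theorem. That profile is an $\varepsilon/2$-equilibrium of the rational instance. $\square$

The level of prices in these instances is immaterial, because adding one constant to all intercepts and all marginal costs changes no profit.

## 7. The Telecommunication Example Revisited

The base case of DeMiguel and Xu (2009, §6) has one market, two followers, a unit slope, and a mean intercept of $1.5$. The leader costs are $0.4x_i+0.2x_i^2$, and the shock is a normal variable with standard deviation $0.25$, which they truncate. We omit the truncation. We also allow any number of leaders and any convex follower costs, so the incumbents may have limited spare capacity.

**Corollary 7.1.** *For these data with an untruncated normal shock and strategy sets $[0,\infty)$, there is exactly one SMS equilibrium, for every $M$ and all $c_1,c_2$ satisfying Assumption 2.2.*

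*Proof.* Here $\mathcal I=16$, $\mu=0.4$, and $\kappa^*=8.8/(\sqrt3-1)^2>16$. Follower supplies are nonnegative, so

$$\phi_i(x)\le x_i(1.1-X-0.2x_i).$$

Any $x_i>11/12$ is therefore strictly worse than $x_i=0$, and we may take $K_i=[0,11/12]$. Theorem 4.2(i) gives existence.

At a nonzero equilibrium, let $t=\max_ix_i$. Profits are nonnegative, so $X\le1.1-0.2t$. Hence $\sum_ix_i^2\le t(1.1-0.2t)\le(11/12)^2$. Every equilibrium thus has $\kappa(x)<16$, and Theorem 4.2(ii) gives uniqueness. $\square$

## 8. Conclusion

For linear demand with additive shocks and convex costs, uncertainty can replace structural assumptions on the followers' reaction. It is enough that the leaders' concentration, measured against the Fisher information of the shock, stays below $\kappa^*$. For independent, identically distributed shocks of finite variance, this same constant is the worst-case boundary of both uniqueness and tractability.

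The lower bounds use many markets and costs that link them, so a larger constant may suffice when $n$ is fixed. We do not claim that the existence condition in Theorem 4.2(i) is sharp. Uniqueness at $\bar\kappa=\kappa^*$ and the threshold for nonlinear demand are left open.
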